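\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\title{Entropic CLT for L-Statistics without Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By Barron's theorem, the central limit theorem (CLT) for the sample mean holds in relative entropy as soon as the relative entropy is finite. The known entropic CLT for a central order statistic instead requires a parent density that is smooth at the quantile. This paper shows that linear combinations of order statistics behave like the mean whenever a positive fraction of the ranks carries a proportional share of the weight. If the positive part of the log-density has a finite moment of some positive order, then the relative entropy to the Gaussian is comparable to the squared Wasserstein distance, up to a logarithmic factor and an exponentially small term. The classical and entropic CLTs are therefore equivalent. For trimmed means we give necessary and sufficient conditions over all parent distributions. For piecewise smooth weight functions we find the exact rate $\kappa^2/(12n)$. Finally, we locate the transition between the median and the mean: for parents of finite entropy, it occurs when about $n/\log n$ order statistics are averaged.
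\end{abstract}

\section{Introduction}
Let $X_1,\dots,X_n$ be independent copies of a random variable $X$ with cumulative distribution function (cdf) $F$, and let $X_{(1)}\le\dots\le X_{(n)}$ be the ordered sample. An \emph{L-statistic} is a sum
\begin{equation}
L_n=\sum_{i=1}^n a_iX_{(i)},
\end{equation}
whose real weights $a_i$ may depend on $n$. The sample mean and the sample median are the two extreme members of this family. It also contains many standard tools of robust statistics, such as trimmed and Winsorized means, Gini's mean difference and L-moments.

An entropic CLT is available at both extremes, but the two results are of different kinds. For the mean, Barron~\cite{barron} needs only that the relative entropy be finite for one sample size. For a central order statistic, Cardone, Dytso and Rush~\cite{cdr} need a probability density function (pdf) $f$ that is continuously differentiable at the quantile. This paper studies the L-statistics in between. We show that they obey the entropic CLT with no smoothness of $f$, we determine the rate, and we find how widely the weights must be spread for this to happen.

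\subsection{Prior Work}
The entropic CLT for sums goes back to Linnik~\cite{linnik} and Barron~\cite{barron}. Under a fourth moment assumption, Bobkov, Chistyakov and G\"otze~\cite{bcg} showed that the relative entropy equals $\kappa^2/(12n)+o(1/n)$, where $\kappa$ is the skewness of $X$. For one central order statistic, the rate $O(1/\sqrt n)$ was obtained in~\cite{cdr}. That result also assumes $\|f\|_m<\infty$ for some $m\ge2$, and its authors ask how far this condition can be relaxed. Their proof uses the explicit density of an order statistic, which has no usable counterpart for $L_n$. For U-statistics, Hellinger bounds under score function conditions appear in~\cite{austern}.

The weak theory of L-statistics is classical. We use the normality results of Stigler~\cite{stigler73,stigler74}. Berry--Esseen bounds and Edgeworth expansions for the cdf can be found in~\cite{bjerve,helmers}. The work closest to ours in method is that of van Zwet~\cite{vanzwet}. He bounded the characteristic function of an L-statistic by conditioning on a grid of order statistics, for parents with a positive and smooth density on an interval. We borrow this idea, let the mesh of the grid depend on the frequency, and remove the smoothness. Discarding an exponentially small part of an unbounded density is a standard device for sums; see~\cite[Sec.~2]{bcg}.

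Talagrand's inequality~\cite{talagrand} bounds the squared Wasserstein distance to the Gaussian by the relative entropy. For regular densities, Wasserstein distances are known to control entropy and total variation~\cite{ottovillani,polyanskiywu,chaewalker}. The entropy bounds in~\cite{ottovillani,polyanskiywu} are linear in the distance and involve the score. Here the bound has to be nearly quadratic, and the score need not exist.

\subsection{Contributions and Outline}
Section~\ref{sec:main} contains four theorems. Theorem~\ref{thm:main} reverses Talagrand's inequality for L-statistics, up to a logarithmic factor. Theorem~\ref{thm:trim} is the exact counterpart of Barron's theorem for trimmed means. Theorem~\ref{thm:rate} extends the leading term of~\cite{bcg} from the mean to L-statistics. Theorem~\ref{thm:threshold} gives the sharp threshold between the median and the mean. Section~\ref{sec:anc} states the ancillary results behind the proofs, and Section~\ref{sec:disc} discusses the necessity of the conditions. The longer proofs are in the appendices.

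\subsection{Notation}
We write $G$ for a standard Gaussian random variable and $\phi$ for its pdf. If $0<\Var(Y)<\infty$, we set
\begin{equation}
Y^*=\frac{Y-\E[Y]}{\sqrt{\Var(Y)}},\qquad D(Y)=D(Y^*\|G),
\end{equation}
where $D(\cdot\|\cdot)$ is the relative entropy. Otherwise we set $D(Y)=\infty$. We let $\sigma_n^2=\Var(L_n)$ and $\|Y\|_q=(\E|Y|^q)^{1/q}$. The Wasserstein distance $W_q(Y,G)$ is the minimum of $\|Y-G\|_q$ over all couplings.

The quantile function is $F^{-1}$. For a Borel set $B$, its Lebesgue measure is $|B|$, and $F(B)=\Pb(X\in B)$. We write $\widehat g(t)=\int\eu^{\iu tx}g(x)\dd x$ and $H(u)=u\log u-u+1\ge0$. The letters $C$ and $c$ denote positive constants that do not depend on $n$ and may change from line to line. Estimates are asserted for all sufficiently large $n$.

\section{Main Results}\label{sec:main}

\subsection{Equivalence of the Classical and Entropic CLTs}
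\begin{thm}\label{thm:main}
Let $0<\sigma_n<\infty$ for all large $n$, and assume that
\begin{enumerate}
\item $X$ has a pdf $f$, and $\E[(\log^+f(X))^r]<\infty$ for some $r>0$; and
\item there is an $\epsilon>0$ such that, for every large $n$, the weights have a common sign on some set $I_n$ of at least $\epsilon n$ consecutive ranks, and
\[
\epsilon\le\sqrt n\,|a_i|/\sigma_n\le1/\epsilon,\qquad i\in I_n .
\]
\end{enumerate}
Then, with $w_n=W_2(L_n^*,G)$,
\begin{equation}\label{eq:main}
\tfrac12w_n^2\le D(L_n)\le Cw_n^2\log^4(3/w_n)+C\eu^{-cn}.
\end{equation}
In particular, $D(L_n)\to0$ if and only if $L_n^*\to G$ in distribution.
\end{thm}

The weights outside $I_n$ are arbitrary. They may change sign, be unbounded, or put mass on individual quantiles. The pdf may be unbounded, may have a nowhere dense support, and may have differential entropy $-\infty$.

\begin{IEEEproof}
The lower bound is Talagrand's inequality~\cite{talagrand}. By Lemma~\ref{lem:regular}, the sequence $L_n^*$ is regular in the sense of Section~\ref{sec:anc}. Apply Lemma~\ref{lem:transport} with $A=0$ and an optimal coupling, and let $\delta$ be the point of $[\eu^{-c_0n},\delta_0]$ closest to $w_n$. Since $w_n\le\sqrt2$, we have $\log(1/\delta)\le C\log(3/w_n)$ and $\delta^3\le w_n^2+\eu^{-3c_0n}$. This gives the upper bound. Because $L_n^*$ and $G$ have the same second moment, $w_n\to0$ is equivalent to convergence in distribution.
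\end{IEEEproof}

The classical CLT of Stigler~\cite[Thms.~1, 2 and 5]{stigler74} reads as follows. Let $a_i=n^{-1}J(i/(n+1))$, where $J$ is bounded and continuous almost everywhere with respect to $\mathrm{d}F^{-1}$. Assume either that $\E[X^2]<\infty$, or that $J$ vanishes near $0$ and $1$ and $\E|X|^s<\infty$ for some $s>0$. If
\begin{equation}\label{eq:sigma}
\sigma^2=\int_0^1\!\!\int_0^1J(u)J(v)\big(\min(u,v)-uv\big)\dd F^{-1}(u)\dd F^{-1}(v)>0,
\end{equation}
then $n\sigma_n^2\to\sigma^2$ and $L_n^*\to G$ in distribution.

\begin{cor}\label{cor:stigler}
Under Stigler's hypotheses and condition 1), we have $D(L_n)\to0$.
\end{cor}
\begin{IEEEproof}
By~\eqref{eq:sigma}, $J$ is nonzero at one of its continuity points in $(0,1)$. Together with $n\sigma_n^2\to\sigma^2$, this gives condition 2).
\end{IEEEproof}

\subsection{Barron's Theorem for Trimmed Means}
The next result makes no prior assumption on $F$, not even the existence of a pdf. Since $D$ is scale invariant, we state it for trimmed sums.

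\begin{thm}\label{thm:trim}
Let $F$ be any cdf, let $0<\alpha<\beta<1$, and let $Z_n=\sum_{\alpha n<i\le\beta n}X_{(i)}$. Then $D(Z_n)\to0$ if and only if $D(Z_m)<\infty$ for some $m$ and $F^{-1}$ is continuous at $\alpha$ and $\beta$. In that case~\eqref{eq:main} holds for $L_n=Z_n$.
\end{thm}

\begin{IEEEproof}
Both sides of the equivalence imply that $D(Z_m)<\infty$ for some $m$, so we assume this. Then $Z_m$ has $k\ge1$ terms. The cdf $F$ is continuous, because an atom of $X$ would give an atom of $Z_m$. Moreover, $\Pb(X>x)^m\le\Pb(Z_m>kx)\le Cx^{-2}$ for $x>0$, and the left tail satisfies the same bound. Hence $\E|X|^s<\infty$ for some $s>0$.

By~\cite{stigler73}, a suitably centered $Z_n/\sqrt n$ has a nondegenerate limit, which is Gaussian if and only if $F^{-1}$ is continuous at $\alpha$ and $\beta$. Necessity follows from Pinsker's inequality and convergence of types.

For sufficiency, apply Stigler's CLT with $J=1_{(\alpha,\beta]}$. The corresponding sum differs from $Z_n$ by at most two central order statistics, whose second moments are bounded~\cite[Lemma~4]{cdr}. Thus $\Var(Z_n)/n\to\sigma^2>0$ and $Z_n^*\to G$ in distribution. By Lemma~\ref{lem:trimreg}, $Z_n^*$ is regular, so the proof of Theorem~\ref{thm:main} applies.
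\end{IEEEproof}

\subsection{The Exact Rate}
We now take $a_i=\int_{(i-1)/n}^{i/n}J(u)\dd u$ and make two assumptions.
\begin{itemize}
\item[(A)] There are finitely many break points $u_j\in(0,1)$, possibly none, such that $J$ extends to a $C^2$ function on the closure of each interval into which they divide $(0,1)$. For each break point there are $\xi_j\in\mathbb R$, $f_j>0$ and $\eta>0$ with
\[
F(x)=u_j+f_j(x-\xi_j)+O(|x-\xi_j|^{1+\eta}),\qquad x\to\xi_j .
\]
\item[(B)] Either $\E|X|^s<\infty$ for some $s>4$, or $J$ vanishes near $0$ and $1$ and $\E|X|^s<\infty$ for some $s>0$.
\end{itemize}
If $J$ is $C^2$ on $[0,1]$, then (A) places no restriction on $F$. Let $d_j=J(u_j+)-J(u_j-)$, and define
\begin{align*}
\psi(y)&=-\int J(F(x))\big(1_{\{y\le x\}}-F(x)\big)\dd x, & \sigma^2&=\E[\psi(X)^2],\\
\nu(\mathrm{d}x)&=J'(F(x))\dd x+\sum_j\frac{d_j}{f_j}\,\delta_{\xi_j}(\mathrm{d}x), & \chi(x)&=\E[\psi(X)1_{\{X\le x\}}].
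\end{align*}

\begin{thm}\label{thm:rate}
Assume condition 1), (A), (B) and $\sigma>0$. Then
\begin{equation}\label{eq:rate}
D(L_n)=\frac{\kappa^2}{12n}+O(n^{-1-c}),\qquad
\kappa=\frac1{\sigma^3}\Big(\E[\psi(X)^3]-3\int\chi^2\dd\nu\Big).
\end{equation}
\end{thm}

\begin{IEEEproof}
Lemma~\ref{lem:expansion} gives $n\sigma_n^2\to\sigma^2$. Hence condition 2) holds, and $L_n^*$ is regular by Lemma~\ref{lem:regular}. Let $p_0$ be the part of its pdf that appears in (R1) and (R2) below. These two properties, \eqref{eq:edgeworth} and Fourier inversion give
\[
\sup_x\Big|p_0(x)-\phi(x)\Big(1+\frac{\kappa(x^3-3x)}{6\sqrt n}\Big)\Big|\le Cn^{-1/2-\gamma}.
\]
Set $A=\sqrt{\gamma\log n}$, so that $1/\phi\le Cn^{\gamma/2}$ on $(-A,A)$. Using $H(1+y)=y^2/2+O(|y|^3)$ and $\E[(G^3-3G)^2]=6$, we obtain
\begin{equation}\label{eq:center}
\int_{|x|<A}\phi\,H(p_0/\phi)\dd x=\frac{\kappa^2}{12n}+O(n^{-1-c}).
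\end{equation}
Now apply Lemma~\ref{lem:transport} with $\delta=n^{-1/2}$. By Lemma~\ref{lem:expansion}, the coupling can be chosen so that $\|\Delta\|_q\le Cn^{-1/2}$ for some $q>2$. The event $\mathcal A$ then has probability at most $n^{-c}$, and H\"older's inequality gives
\[
\E[\Delta^21_{\mathcal A}]\le\|\Delta\|_q^2\,\Pb(\mathcal A)^{1-2/q}=O(n^{-1-c}).
\]
Therefore $D(L_n)$ differs from~\eqref{eq:center} by $O(n^{-1-c})$.
\end{IEEEproof}

For $J\equiv1$ we have $\nu=0$, and $\kappa$ is the skewness of $X$, as in~\cite{bcg}. Theorem~\ref{thm:rate} also covers trimmed means of Cauchy samples. It covers Gini's weight $J(u)=4u-2$ for a parent that is uniform on a Cantor set of positive measure.

\subsection{From the Median to the Mean}
Fix $\alpha\in(0,1)$ and $r>0$. Let $\mathcal P_r$ be the class of parents that have bounded support, satisfy condition 1) with exponent $r$, and whose cdf has a finite positive derivative at $F^{-1}(\alpha)$. For $r=1$, condition 1) says here that the differential entropy is finite. Consider the local average
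\[
M_n=\frac1{k_n}\sum_{i=1}^{k_n}X_{(\lfloor\alpha n\rfloor+i)},\qquad 1\le k_n=o(n).
\]

\begin{thm}\label{thm:threshold}
We have $D(M_n)\to0$ for every parent in $\mathcal P_r$ if and only if
\begin{equation}\label{eq:threshold}
\liminf_{n\to\infty}\frac{k_n(\log n)^r}{n}>0 .
\end{equation}
If~\eqref{eq:threshold} fails, there are a parent in $\mathcal P_r$ and a subsequence along which $\sqrt n\,M_n$, suitably centered, converges in distribution to a nondegenerate Gaussian while $D(M_n)\to\infty$.
\end{thm}

The proof is in Appendix~\ref{app:threshold}.

\section{Ancillary Results}\label{sec:anc}
The results above rest on the fact that the pdf of an L-statistic is very smooth once an exponentially small part is removed. We call a sequence $T_n$ with mean zero and variance one \emph{regular} if, for large $n$, $T_n$ has a pdf $p=p_0+p_1$ with $p_0,p_1\ge0$ and
\begin{align}
\int p_1\dd x&\le C\eu^{-cn},\tag{R1}\\
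\int_{|t|\ge\Lambda}|\widehat p_0(t)|\dd t&\le C\eu^{-c\Lambda^{2/3}}+C\eu^{-cn}\quad\text{for all }\Lambda\ge0,\tag{R2}\\
\E[(\log^+p(T_n))^2]&\le n^C.\tag{R3}
\end{align}
Taking $\Lambda=0$ in (R2) shows that $p_0$ has a continuous version with $p_0\le C$. We always use this version.

\subsection{A Crude Bound on the Log-Density}
Property (R3) prevents the small part $p_1$ from contributing to the entropy. It comes from the following lemma, proved in Appendix~\ref{app:crude}.

\begin{lem}\label{lem:crude}
Let $K\ge1$, and suppose that for all Borel sets $B$ and all $s\ge1$,
\begin{equation}\label{eq:smallset}
\Pb(T\in B)\le K\big(\eu^s|B|+s^{-3}\big).
\end{equation}
Then $T$ has a pdf $p$, and $\E[(\log^+p(T))^2]\le CK$. Under condition 1), \eqref{eq:smallset} holds with $K=n^C$ for every $T=b_0+\sum_{i=1}^nb_iX_{(i)}$ such that $|b_i|\ge1/n$ for at least $3/r$ ranks $i$.
\end{lem}

\subsection{Regularity of L-Statistics}
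\begin{lem}\label{lem:regular}
Under the hypotheses of Theorem~\ref{thm:main}, the sequence $L_n^*$ is regular.
\end{lem}

The exponent $2/3$ in (R2) arises as follows. Conditioning on equally spaced order statistics cuts $I_n$ into $m$ independent blocks. However rough $f$ is, at least half of them typically contribute fluctuations of size $m^{-3/2}$ to $L_n^*$. At a frequency $|t|\approx m^{3/2}$, each such block reduces the characteristic function by a constant factor. The details are in Appendix~\ref{app:regular}.

For trimmed sums, condition 1) can be replaced by Barron's condition. This is shown in Appendix~\ref{app:trimreg}.

\begin{lem}\label{lem:trimreg}
In the setting of Theorem~\ref{thm:trim}, suppose that $D(Z_m)<\infty$ for some $m$ and that $\Var(Z_n)/n$ has a finite positive limit. Then $Z_n^*$ is regular.
\end{lem}

\subsection{A Localized Reverse Transport Inequality}
The next lemma, proved in Appendix~\ref{app:transport}, does not involve order statistics. It bounds the part of the relative entropy that lies outside an interval by the corresponding part of the transport cost.

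\begin{lem}\label{lem:transport}
Let $T_n$ be regular. There are $c_0,\delta_0>0$ with the following property. Take any coupling of $T_n$ and $G$, any $\delta\in[\eu^{-c_0n},\delta_0]$, and any $A\in[0,4\sqrt\ell]$, where $\ell=\log(1/\delta)$. Set
\[
\Delta=|T_n-G|,\qquad\mathcal A=\{|G|\ge A-1\}\cup\{\Delta>\ell^{-2}\}.
\]
Then
\begin{equation}\label{eq:transport}
\Big|D(T_n)-\int_{|x|<A}\phi\,H(p_0/\phi)\dd x\Big|
\le C\ell^4\Big(\E[\Delta^21_{\mathcal A}]+\delta^{1/4}\E[\Delta^2]\Big)+C\delta^3 .
\end{equation}
\end{lem}

\subsection{A Second-Order Expansion}
The last ingredient is an Edgeworth expansion at low frequencies. Expansions of this type are classical~\cite{helmers}. The version that we need is proved in Appendix~\ref{app:expansion}.

\begin{lem}\label{lem:expansion}
Under the hypotheses of Theorem~\ref{thm:rate}, $n\sigma_n^2\to\sigma^2$. Moreover, there are $q>2$ and $\gamma\in(0,1/12]$ such that $W_q(L_n^*,G)\le Cn^{-1/2}$ and
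\begin{equation}\label{eq:edgeworth}
\int_{|t|\le n^\gamma}\Big|\E[\eu^{\iu tL_n^*}]-\eu^{-t^2/2}\Big(1+\frac{\kappa(\iu t)^3}{6\sqrt n}\Big)\Big|\dd t\le Cn^{-1/2-\gamma}.
\end{equation}
\end{lem}

\section{Discussion and Conclusion}\label{sec:disc}
For L-statistics with spread weights, convergence in relative entropy costs almost nothing beyond convergence in distribution. We close by examining the two conditions of Theorem~\ref{thm:main}.

Condition 1) is much weaker than $\|f\|_m<\infty$, which for finite $m$ means $\E[f(X)^{m-1}]<\infty$. For example, the pdf $1/(x\log^2x)$ on $(0,\eu^{-1})$, considered in~\cite{cdr}, has differential entropy $-\infty$ but satisfies condition 1) for every $r<1$.

For unimodal parents, condition 1) is necessary, even for a single L-statistic to have finite relative entropy. Indeed, place the mode at $0$, so that $f(x)\le1/|x|$, and suppose that $D(L_n)<\infty$ for some $n$ and some weights. Since $|x|^{-1/2}$ is integrable under every nondegenerate Gaussian law, the Donsker--Varadhan inequality gives $\E[\log^+(1/|L_n|)]<\infty$. As $|L_n|\le C\max_i|X_i|$, Markov's inequality yields
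\[
\Pb(\log f(X)>s)^n\le\Pb\big(\min_i\log(1/|X_i|)>s\big)\le C/s,\qquad s>0,
\]
where $n$ is now fixed. Thus condition 1) holds for every $r<1/n$.

Some form of condition 2) is also needed. By Theorem~\ref{thm:threshold}, the number $\epsilon n$ of weighted ranks cannot be reduced by more than a power of $\log n$. In particular, Theorem~\ref{thm:main} does not extend to a single order statistic, where a local assumption on $f$, such as the one in~\cite{cdr}, cannot simply be dropped.

Two quantitative points remain open. We do not know the best power of the logarithm in~\eqref{eq:main}. Also, for untrimmed weights Theorem~\ref{thm:rate} uses slightly more than four moments, whereas four suffice for the mean~\cite{bcg}.

\appendices

\section{Proof of Lemma~\ref{lem:crude}}\label{app:crude}
Taking $|B|=0$ and $s\to\infty$ in~\eqref{eq:smallset} shows that $T$ has a pdf $p$. The set $B=\{p>\eu^{2s}\}$ has measure at most $\eu^{-2s}$. Hence $\Pb(\log p(T)>2s)\le K(\eu^{-s}+s^{-3})$ for $s\ge1$, and integrating this tail bound proves the first claim.

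For the second claim, let $j=\lceil3/r\rceil$. The probability that at least $j$ observations satisfy $f(X_l)>\eu^s$ is at most $n^j(Cs^{-r})^j\le n^Cs^{-3}$. Outside this event, some $X_l$ with $f(X_l)\le\eu^s$ has a rank $i$ with $|b_i|\ge1/n$. Fix such a pair $(l,i)$ and condition on the other observations. On the interval where $X_l$ has rank $i$, the statistic $T$ is an affine function of $X_l$ with slope $b_i$. Therefore
\[
\Pb\big(T\in B,\ X_l\text{ has rank }i,\ f(X_l)\le\eu^s\big)\le n\eu^s|B| .
\]
Summing over at most $n^2$ pairs gives~\eqref{eq:smallset}.

\section{Proof of Lemma~\ref{lem:regular}}\label{app:regular}
We first record an elementary fact. Let $g\le\bar g$ be a pdf supported on an interval of length $\bar l$, and fix $c'>0$. Then
\begin{equation}\label{eq:cf}
\int|\widehat g|^2\dd t\le2\pi\bar g,\qquad\text{and}\qquad
|\widehat g(t)|\le1-\frac{c}{(\bar g\,\bar l)^2}\quad\text{for }|t|\,\bar l\ge c',
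\end{equation}
where $c$ depends only on $c'$. The first bound follows from Plancherel's identity. For the second, fix a phase $a$ and $\rho\in(0,1]$. The points $y$ of the interval for which $ty-a$ is within $\rho$ of $2\pi\mathbb Z$ have measure at most $C\rho\bar l$. For $\rho=c/(\bar g\bar l)$ they have probability at most $1/2$. Hence $|\widehat g(t)|=\max_a\int\cos(ty-a)g(y)\dd y\le(1+\cos\rho)/2$.

Let $T=L_n^*$ and $b_i=a_i/\sigma_n$. Property (R3) follows from Lemma~\ref{lem:crude}. Replacing $T$ by $-T$ if necessary, assume that $b_i>0$ on $I=I_n$. After shrinking $I$ and decreasing $\epsilon$, assume also that $I\subset[\epsilon n,(1-\epsilon)n]$.

\medskip\noindent\textbf{\emph{Blocks.}}
Let $n'+1$ be the number of ranks in $I$, and let $m_*=\lfloor n'/2\rfloor$. For an integer $1\le m\le m_*$, set
\[
N=\lfloor n'/m\rfloor\ge2,\qquad i_j=\min I+jN,\qquad B_j=(X_{(i_{j-1})},X_{(i_j)}).
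\]
Note that $cn\le mN\le n$. Let $\mathcal F$ be generated by all order statistics except those whose rank lies strictly between $i_{j-1}$ and $i_j$ for some $1\le j\le m$. By the Markov property of order statistics~\cite[Sec.~1.8]{reiss}, given $\mathcal F$ the statistic $T$ is a constant plus a sum of independent variables
\[
V_j=\sum_{l=1}^{N-1}b_{i_{j-1}+l}\,Y_{(l)},\qquad 1\le j\le m.
\]
In block $j$, the variables $Y_1,\dots,Y_{N-1}$ are i.i.d.\ with the law of $X$ conditioned on $B_j$. Call block $j$ \emph{good} if
\begin{equation}\label{eq:good}
|B_j|\le\frac{8R}m,\qquad F(B_j)\ge\frac\theta m,\qquad F(B_j\cap\{f>M\})\le\frac\theta{2m}.
\end{equation}
We choose $R$, $\theta$ and $M$ in this order, independently of $m$ and $n$.

Let $R=F^{-1}(1-\epsilon/2)-F^{-1}(\epsilon/2)$. By Hoeffding's inequality, $\sum_j|B_j|\le R$ outside an event of probability $C\eu^{-cn}$. The first requirement in~\eqref{eq:good} then fails for at most $m/8$ blocks.

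The masses $F(B_j)$ are jointly distributed as $\Gamma_j/\Gamma$, where the $\Gamma_j$ are independent $\mathsf{Gamma}(N)$ variables and $\Gamma$ is $\mathsf{Gamma}(n+1)$. We have $\Pb(\Gamma>2n)\le C\eu^{-cn}$ and
\[
\Pb(\Gamma_j\le\eu^{-17}N)\le(\eu^{-17}N)^N/N!\le\eu^{-16N}.
\]
The probability that at least $m/8$ of the $\Gamma_j$ are this small is at most $2^m\eu^{-2mN}\le\eu^{-cn}$. Since $N/n\ge c/m$, for a suitable $\theta>0$ the second requirement fails for at most $m/8$ blocks outside these events.

Finally, choose $M$ with $F(\{f>M\})\le\theta/16$. The $B_j$ are disjoint, so the third requirement fails for at most $m/8$ blocks. Thus, uniformly in $m$,
\begin{equation}\label{eq:manygood}
\Pb(\text{fewer than $m/2$ blocks are good})\le C\eu^{-cn}.
\end{equation}
In a good block, the event $\{f(Y_1)\le M\}$ has conditional probability at least $1/2$. Given this event, $Y_1$ has a pdf bounded by $2Mm/\theta$. In particular, $\Var(Y_1)\ge cm^{-2}$.

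\medskip\noindent\textbf{\emph{Moderate frequencies.}}
Work conditionally on $\mathcal F$ in a good block. The function $V_j$ is continuous and piecewise linear in each $Y_l$, with slopes between $\epsilon/\sqrt n$ and $1/(\epsilon\sqrt n)$. The same bounds hold for the difference quotients of $y\mapsto\E[V_j\mid Y_l=y]$. Orthogonal projection gives
\[
\Var(V_j)\ge\sum_{l=1}^{N-1}\Var\big(\E[V_j\mid Y_l]\big)\ge\frac{(N-1)\epsilon^2}n\Var(Y_1)\ge cm^{-3}.
\]
The bounded differences inequality gives
\[
\E[(V_j-\E V_j)^4]\le C(N|B_j|^2/n)^2\le Cm^{-6}.
\]
Let $V_j'$ be an independent copy of $V_j$. From $\cos x\le1-x^2/2+x^4/24$, there is a $c_1>0$ such that
\[
|\E[\eu^{\iu tV_j}]|^2=\E[\cos t(V_j-V_j')]\le1-ct^2m^{-3},\qquad|t|\le c_1m^{3/2}.
\]
Set $t_*=c_1m_*^{3/2}$. For $c_1\le|t|\le t_*$, choose $m=\lceil(|t|/c_1)^{2/3}\rceil$, so that $t^2m^{-3}\ge c_1^2/8$. Multiplying over the good blocks and using~\eqref{eq:manygood}, we obtain the unconditional bound
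\begin{equation}\label{eq:moderate}
|\E[\eu^{\iu tT}]|\le\eu^{-c|t|^{2/3}}+C\eu^{-cn},\qquad c_1\le|t|\le t_* .
\end{equation}

\medskip\noindent\textbf{\emph{High frequencies.}}
Take $m=m_*$. Then $N=2$, so each block contains one point. Enlarge $\mathcal F$ by revealing, for each block, whether $f\le M$ at that point. The blocks remain conditionally independent. Let $\mathcal E$ be the event that at least $m/8$ blocks are good and have $f\le M$ at their point. By~\eqref{eq:manygood} and Hoeffding's inequality, $\Pb(\mathcal E^c)\le C\eu^{-cn}$. Let $p_0$ be the density of the measure $\Pb(T\in\cdot\,,\mathcal E)$, and let $p_1=p-p_0$. This gives (R1).

In each block counted by $\mathcal E$, the conditional pdf of $V_j$ is at most $Cn^{3/2}$ and is supported on an interval of length $Cn^{-3/2}$. Since $t_*\ge cn^{3/2}$, \eqref{eq:cf} applies for $|t|\ge t_*$. Use its first bound and the Cauchy--Schwarz inequality for two of these blocks, and its second bound for the others. This yields
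\[
\int_{|t|\ge t_*}|\widehat p_0|\dd t\le Cn^{3/2}(1-c)^{m/8-2}\le C\eu^{-cn}.
\]
For $|t|\le t_*$ we have $|\widehat p_0(t)|\le|\E[\eu^{\iu tT}]|+C\eu^{-cn}$. Together with~\eqref{eq:moderate}, this proves (R2).

\section{Proof of Lemma~\ref{lem:trimreg}}\label{app:trimreg}
Write $\underline n=\lfloor\alpha n\rfloor$, $\overline n=\lfloor\beta n\rfloor$, $k=\overline m-\underline m$ and $s_n^2=\Var(Z_n)$. Recall that $k\ge1$ and that $F$ is continuous. Since $D(Z_m)<\infty$, the variable $Z_m$ has a pdf $g$ with $\E[\log^+g(Z_m)]<\infty$.

\medskip\noindent\textbf{\emph{Property (R3).}}
For a set $S$ of $m$ indices, let $Z_S$ be the trimmed sum of the subsample $(X_l)_{l\in S}$. Let $Z_S'$ be the sum of the order statistics of ranks $\underline n-\underline m+1,\dots,\overline n-\overline m$ in the complementary subsample. These two variables are independent, and $Z_S$ has pdf $g$.

Call $S$ \emph{compatible} if it indexes $\underline m$ of the observations trimmed from below in $Z_n$, $k$ of the retained observations, and $m-\overline m$ of those trimmed from above. In that case $Z_n=Z_S+Z_S'$. For large $n$, three disjoint compatible sets always exist.

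The probability that there are three disjoint sets, each with $g(Z_S)>\eu^s$, is at most $n^{3m}(C/s)^3$. Also, for each fixed $S$,
\[
\Pb\big(Z_S+Z_S'\in B,\ g(Z_S)\le\eu^s\big)\le\eu^s|B| .
\]
Hence $\Pb(Z_n\in B)\le n^m\eu^s|B|+Cn^{3m}s^{-3}$. After rescaling by $s_n\le C\sqrt n$, Lemma~\ref{lem:crude} shows that $Z_n^*$ has a pdf that satisfies (R3).

\medskip\noindent\textbf{\emph{Properties (R1) and (R2).}}
Fix $\alpha<\alpha'<\beta'<\beta$, and let $\mu$ be the law of $X$ conditioned on $B_0=[F^{-1}(\alpha'),F^{-1}(\beta')]$. With positive probability, a sample of size $m$ has exactly $\underline m$ points to the left of $B_0$ and $k$ points in $B_0$. Given this event, $Z_m$ has law $\mu^{*k}$. Thus $\mu^{*k}$ is absolutely continuous, and it dominates a positive multiple of a bounded pdf $g_0$ with compact support.

Given $X_{(\underline n)}$ and $X_{(\overline n+1)}$, the variable $Z_n$ is a sum of $\overline n-\underline n$ independent copies of $X$ conditioned to lie between them. Outside an event of probability $C\eu^{-cn}$, this interval contains $B_0$, so the conditional law dominates $(\beta'-\alpha')\mu$. The sum of any $k$ of the copies then has a mixture law in which $g_0$ has a fixed positive weight.

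Split the copies into groups of size $k$ and expand the resulting convolution. By Hoeffding's inequality, the terms with fewer than $cn$ factors $g_0$ have total mass at most $C\eu^{-cn}$. Place these terms and the exceptional event in $p_1$. Then (R1) holds, and
\[
|\widehat p_0(t)|\le|\widehat g_0(t/s_n)|^{cn}.
\]
We have $|\widehat g_0(u)|\le\eu^{-c\min(u^2,1)}$ and $\widehat g_0\in L^2$. It follows that $\int_{|t|\ge\Lambda}|\widehat p_0|\dd t\le C\eu^{-c\Lambda^2}+C\eu^{-cn}$, which implies (R2).

\section{Proof of Lemma~\ref{lem:transport}}\label{app:transport}
Write $T=T_n$ and $\zeta=\int p_1\dd x$. Let $\Lambda=C_1\ell^{3/2}$. By (R1)--(R3), we can choose $c_0$ small and $C_1\ge4$ large so that
\begin{equation}\label{eq:choices}
\zeta\big(1+\E[(\log^+p(T))^2]\big)\le\delta^{10},\qquad
\int_{|t|\ge\Lambda}\big(|\widehat p_0|+|\widehat\phi|\big)\dd t\le C\delta^4 .
\end{equation}
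Then choose $\delta_0$ so small that $\ell\ge1$ and $\Lambda\le\ell^2$. In particular, $\{\Delta>1\}\subset\{\Delta>1/\Lambda\}\subset\mathcal A$.

\medskip\noindent\textbf{\emph{Removing $p_1$.}}
We have
\begin{equation}\label{eq:split}
D(T)-\int\phi\,H(p_0/\phi)\dd x=-\zeta+\int p_0\log\Big(1+\frac{p_1}{p_0}\Big)\dd x+\int p_1\log\frac p\phi\dd x .
\end{equation}
The first integral on the right lies in $[0,\zeta]$. The second is at least $\zeta\log\zeta$ by Jensen's inequality. It is at most
\[
\E\Big[\frac{p_1(T)}{p(T)}\Big(\log^+p(T)+1+\frac{T^2}2\Big)\Big].
\]
Use $T^2/2\le G^2+1+\Delta^21_{\{\Delta>1\}}$, the bound $p_1/p\le1$, the Cauchy--Schwarz inequality and~\eqref{eq:choices}. It follows that~\eqref{eq:split} is at most $C\delta^3+\E[\Delta^21_{\mathcal A}]$ in absolute value. It remains to bound the integral of $\phi H(p_0/\phi)\ge0$ over $|x|\ge A$.

\medskip\noindent\textbf{\emph{The region $|x|>4\sqrt\ell$.}}
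Since $p_0\le C$, here $\phi H(p_0/\phi)\le\phi+Cx^2p$. Distinguishing whether or not $\Delta\le|T|/4$, we find
\[
T^21_{\{|T|>4\sqrt\ell\}}\le2G^21_{\{|G|>3\sqrt\ell\}}+16\Delta^21_{\{\Delta>1\}}.
\]
This region therefore contributes at most $C\delta^4+C\E[\Delta^21_{\mathcal A}]$.

\medskip\noindent\textbf{\emph{The region $A\le|x|\le4\sqrt\ell$.}}
Fix a real even Schwartz function $K_0$ with $0\le\widehat K_0\le1$ and $\widehat K_0=1$ on $[-2,2]$. Define
\[
K(y)=\Lambda K_0(\Lambda y)\eu^{-\ell y^2},\qquad\text{so that}\qquad
\widehat K(t)=\E\big[\widehat K_0\big((t+\sqrt{2\ell}\,G)/\Lambda\big)\big]\in[0,1].
\]
For $|t|\le\Lambda$ we have $1-\widehat K(t)\le2\eu^{-\Lambda^2/(4\ell)}\le2\delta^4$. By Fourier inversion and~\eqref{eq:choices},
\[
\|p_0-K*p_0\|_\infty+\|\phi-K*\phi\|_\infty\le C\delta^4 .
\]
Also, $\|K*p_1\|_\infty\le C\Lambda\zeta\le C\delta^4$. Consequently,
\begin{equation}\label{eq:reproduce}
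|p_0(x)-\phi(x)|\le\E|K(x-T)-K(x-G)|+C\delta^4 .
\end{equation}
Differentiation gives $|K'(y)|\le C\Lambda^2(1+\Lambda|y|)^{-2}\eu^{-\ell y^2/2}$. Since $(y+u)^2\ge y^2/2-u^2$, it follows that
\[
\sup_{|u|\le1/\Lambda}|K'(y+u)|\le\Lambda\,\omega(y),\qquad
\omega(y)=C\Lambda(1+\Lambda|y|)^{-2}\eu^{-\ell y^2/4}.
\]
Thus~\eqref{eq:reproduce} gives $|p_0-\phi|\le g_1+g_2$, where
\begin{align*}
g_1(x)&=\Lambda\,\E[\Delta\,\omega(x-G)],\\
g_2(x)&=\E\big[\big(|K(x-T)|+|K(x-G)|\big)1_{\{\Delta>1/\Lambda\}}\big]+C\delta^4 .
\end{align*}
We have $H(u)\le(u-1)^2$ and $H(u)\le|u-1|(1+\log^+u)$. In the present region, $\log^+(p_0/\phi)\le C\ell$. Using the first bound on $H$ where $g_1\ge g_2$, and the second elsewhere, we obtain
\begin{equation}\label{eq:twoterms}
\phi\,H(p_0/\phi)\le4g_1^2/\phi+C\ell g_2 .
\end{equation}

The Gaussian factor in $K$ is what allows us to divide by $\phi$. Indeed, for $|x|\le4\sqrt\ell$,
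\[
\phi(x-y)\eu^{-\ell y^2/4}\le\phi(x)\eu^{|xy|-\ell y^2/4}\le\phi(x)\eu^{x^2/\ell}\le\eu^{16}\phi(x).
\]
Hence $\E[\omega(x-G)]\le C\phi(x)$, and the Cauchy--Schwarz inequality gives
\[
g_1(x)^2/\phi(x)\le C\Lambda^2\,\E[\Delta^2\omega(x-G)].
\]
Since $\int\omega\dd y\le C$ and $\int_{|y|\ge1}\omega\dd y\le C\delta^{1/4}$, we conclude that
\[
\int_{A\le|x|\le4\sqrt\ell}\frac{g_1^2}\phi\dd x\le C\ell^3\Big(\E[\Delta^21_{\{|G|\ge A-1\}}]+\delta^{1/4}\E[\Delta^2]\Big).
\]
Finally, $\int|K|\dd y\le C$, so
\[
\int_{|x|\le4\sqrt\ell}g_2\dd x\le C\,\Pb(\Delta>1/\Lambda)+C\sqrt\ell\,\delta^4\le C\ell^3\E[\Delta^21_{\mathcal A}]+C\sqrt\ell\,\delta^4 .
\]
Inserting the last two bounds into~\eqref{eq:twoterms} completes the proof of~\eqref{eq:transport}.

\section{Proof of Lemma~\ref{lem:expansion}}\label{app:expansion}
Rescale $J$ so that $\sigma=1$, and assume without loss of generality that $\eta\le1/2$. Let $F_n$ be the empirical cdf, and set
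\[
\mathbb B=\sqrt n(F_n-F),\qquad v=F(1-F),\qquad\Psi(u)=\int_0^uJ .
\]
Rosenthal's inequality gives $\E|\mathbb B(x)|^j\le C_jv(x)$ for every $j\ge2$. Integration by parts gives
\begin{equation}\label{eq:parts}
L_n-\int_0^1JF^{-1}\dd u=-\int\big(\Psi(F_n(x))-\Psi(F(x))\big)\dd x .
\end{equation}

In the first case of (B), we have $\int v^{1/4}\dd x<\infty$. In the second case, let $J$ vanish outside $(a,1-a)$, and take $x_0$ large. For $x\le-x_0$, the integrand in~\eqref{eq:parts} is bounded and vanishes unless $F_n(x)>a$. This event has probability at most $2^nF(x)^{an}\le\eu^{-n}F(x)^{an/2}$, and $F(x)\le C|x|^{-s}$. The right tail is symmetric. By Minkowski's inequality, the range $|x|>x_0$ contributes $O(\eu^{-cn})$ in $L^3$, and we restrict all integrals to $[-x_0,x_0]$. In both cases we may therefore use $\int v^{1/4}\dd x<\infty$.

\medskip\noindent\textbf{\emph{Stochastic expansion.}}
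We claim that $\sqrt n$ times~\eqref{eq:parts} equals $S+n^{-1/2}Q+R$, where
\begin{equation}\label{eq:SQR}
S=\frac1{\sqrt n}\sum_{i=1}^n\psi(X_i),\qquad Q=-\frac12\int\mathbb B^2\dd\nu,\qquad\|R\|_3\le Cn^{-1/2-c}.
\end{equation}
Since $\Psi$ is Lipschitz, Minkowski's inequality shows that $S$, $Q$ and the remainder $R$ are bounded in $L^4$. By H\"older's inequality, when estimating $\|R\|_3$ we may ignore any event of probability $O(\eu^{-c\log^2n})$.

Let $\tau(y,h)=(y+h)_+-y_+-h1_{\{y>0\}}$. This function vanishes for $|y|>|h|$, and $\int\tau(y,h)\dd y=h^2/2$. Apply Taylor's theorem to $\Psi(u)-\sum_jd_j(u-u_j)_+$. If $u$ is not a break point, this gives
\begin{equation}\label{eq:taylor}
\Psi(u+h)-\Psi(u)=J(u)h+\tfrac12J'(u)h^2+\sum_jd_j\tau(u-u_j,h)
+O\Big(|h|^3+h^2\sum_j1_{\{|u-u_j|\le|h|\}}\Big).
\end{equation}
Insert $u=F(x)$ and $h=F_n(x)-F(x)$, and integrate. The first two terms give $S$ and the absolutely continuous part of $Q$. The term $|h|^3$ contributes at most $Cn^{-1}\int v^{1/3}\dd x$ to $\|R\|_3$.

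For the remaining terms, let $\lambda=n^{-1/2}\log n$ and $h_j=F_n(\xi_j)-u_j$. By the Dvoretzky--Kiefer--Wolfowitz inequality, we may assume $\sup|F_n-F|\le\lambda$. The terms attached to $u_j$ then vanish unless $|x-\xi_j|\le C\lambda$. On this interval,
\[
F(x)-u_j=f_j(x-\xi_j)+O(\lambda^{1+\eta}),\qquad F_n(x)-F(x)=h_j+O(\lambda^{3/2}).
\]
The first estimate is (A). The second holds outside an event of probability $O(\eu^{-c\log^2n})$. As in~\cite{bahadur}, this follows from Bernstein's inequality on a grid of $F$-mesh $1/n$ and the monotonicity of $F_n$ and $F$.

The numbers $F(x)-u_j$ and $x-\xi_j$ have the same sign, and $\tau$ is Lipschitz on each of the half-planes $y>0$ and $y<0$. Therefore
\[
\int\tau\big(F(x)-u_j,F_n(x)-F(x)\big)\dd x=\frac{h_j^2}{2f_j}+O(\lambda^{2+\eta}).
\]
The main term gives the atomic part of $Q$. The indicator terms in~\eqref{eq:taylor} integrate to $O(\lambda^3)$. This proves~\eqref{eq:SQR}.

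Let $e_x(y)=1_{\{y\le x\}}-F(x)$, and let
\[
Q'=-\frac1{2n}\sum_{i\ne l}\int e_x(X_i)e_x(X_l)\,\nu(\mathrm{d}x).
\]
The difference $Q-Q'$ is an average of i.i.d.\ variables in $L^4$, so its centered version is $O(n^{-1/2})$ in $L^3$. The variable $Q'$ is centered and uncorrelated with $S$. It follows that $n\sigma_n^2=1+O(n^{-1/2-c})$, and that for some $c_2\in(0,1/2]$,
\begin{equation}\label{eq:Lstar}
L_n^*=S+n^{-1/2}Q'+R',\qquad\|Q'\|_3\le C,\qquad\|R'\|_3\le Cn^{-1/2-c_2}.
\end{equation}

\medskip\noindent\textbf{\emph{Wasserstein bound.}}
In the first case of (B) we have $|\psi(y)|\le C(1+|y|)$, and in the second case $\psi$ is bounded. Hence $\E|\psi(X)|^{q+2}<\infty$ for some $q\in(2,3]$. For a standardized i.i.d.\ sum with $q+2$ finite moments, $W_q(S,G)\le Cn^{-1/2}$; see~\cite{bobkov} or~\cite[Thm.~1]{bonis}. By~\eqref{eq:Lstar}, the same bound holds for $L_n^*$.

\medskip\noindent\textbf{\emph{Characteristic function.}}
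Let $|t|\le n^{1/12}$ and $z=\E[\eu^{\iu t\psi(X)/\sqrt n}]$. By~\eqref{eq:Lstar},
\[
\E[\eu^{\iu tL_n^*}]=z^n+\frac{\iu t}{\sqrt n}\E[Q'\eu^{\iu tS}]+O\big((1+t^2)n^{-1/2-c_2}\big).
\]
Since $\psi(X)$ has four moments, the usual expansion~\cite[Ch.~VI]{petrov} gives
\[
z^n=\eu^{-t^2/2}\Big(1+\frac{(\iu t)^3\E[\psi(X)^3]}{6\sqrt n}\Big)+O(1/n).
\]
By the Cauchy--Schwarz inequality, $|\chi|\le v^{1/2}$ and
\[
\E[e_x(X)\eu^{\iu t\psi(X)/\sqrt n}]=\iu t\chi(x)/\sqrt n+O\big(t^2v(x)^{1/2}/n\big).
\]
Using independence, we obtain
\begin{align*}
\E[Q'\eu^{\iu tS}]&=-\frac{n-1}2z^{n-2}\int\big(\E[e_x(X)\eu^{\iu t\psi(X)/\sqrt n}]\big)^2\nu(\mathrm{d}x)\\
&=-\frac{(\iu t)^2}2\eu^{-t^2/2}\int\chi^2\dd\nu+O\big((1+|t|)^3n^{-1/2}\big).
\end{align*}
The integrand in~\eqref{eq:edgeworth} is thus $O((1+|t|)^4n^{-1/2-c_2})$. Taking $\gamma=c_2/6$ completes the proof.

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}
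Write $k=k_n$ and $i_0=\lfloor\alpha n\rfloor$.

\subsection{Sufficiency}
After an affine change of variable, assume that $F^{-1}(u)=(u-\alpha)(1+o(1))$ as $u\to\alpha$. Let $\lambda=(k+1)/(n+1)$. Then $\lambda\to0$, and~\eqref{eq:threshold} gives $\lambda\ge c(\log n)^{-r}$. Define
\[
U=F(X_{(i_0)}),\qquad W=F(X_{(i_0+k+1)})-U,\qquad B=U/(1-W).
\]
The variables $W\sim\mathsf{Beta}(k+1,n-k)$ and $B\sim\mathsf{Beta}(i_0,n-k-i_0)$ are independent. We have $\E[W]=\lambda$ and $\Var(W)\le\lambda/n$. Let $b=\E[B]$ and $\widetilde B=\sqrt n(B-b)$. By Stirling's formula and unimodality, the pdf of $\widetilde B$ converges uniformly to the pdf $\phi_\alpha$ of $\mathcal N(0,\alpha(1-\alpha))$. Beta variables are sub-Gaussian~\cite{marchal}, so the event
\[
\mathcal G=\{|W-\lambda|\le n^{-1/4},\ |B-b|\le n^{-1/4}\}
\]
satisfies $\Pb(\mathcal G^c)\le C\eu^{-c\sqrt n}$. On $\mathcal G$, we have $F^{-1}(u)=u-\alpha+o(\lambda)$ for $u\in[U,U+W]$. This estimate and those below are uniform on $\mathcal G$.

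\medskip\noindent\textbf{\emph{Variance and weak limit.}}
Given $(B,W)$, the statistic $M_n$ is the mean of $k$ independent copies of $Y=F^{-1}(U')$, where $U'$ is uniform on $[U,U+W]$. On $\mathcal G$, the conditional variance of $Y$ is $(1+o(1))\lambda^2/12$, and its conditional standardization satisfies $|Y^*|\le2$. The conditional mean is
\[
\mu(B,W)=\frac1W\int_U^{U+W}F^{-1}(u)\dd u,\qquad U=B(1-W).
\]
This function is Lipschitz on $\mathcal G$, and its partial derivatives satisfy, almost everywhere,
\begin{align*}
\partial_B\mu&=(1-W)\big(F^{-1}(U+W)-F^{-1}(U)\big)/W=1+o(1),\\
\partial_W\mu&=\big((1-B)F^{-1}(U+W)+BF^{-1}(U)-\mu\big)/W=O(1).
\end{align*}
Let $Z=\sqrt n(M_n-\mu(b,\lambda))$ and $Z'=\E[Z\mid B,W]$. Since the parent has bounded support,
\[
\E[(Z-\widetilde B)^2]\le o(1)+Cn\Var(W)+Cn\lambda^2/k+Cn\Pb(\mathcal G^c)\to0 .
\]
Hence $Z$ converges in distribution to $\phi_\alpha$, and its variance converges to $\alpha(1-\alpha)$. By Lemma~\ref{lem:crude}, $Z$ has a pdf $p$ with $\E[(\log^+p(Z))^2]\le n^C$. It remains to prove that
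\begin{equation}\label{eq:goal}
\limsup_{n\to\infty}\int p\log p\dd x\le\int\phi_\alpha\log\phi_\alpha\dd x .
\end{equation}

\medskip\noindent\textbf{\emph{A conditional local limit theorem.}}
The threshold enters through the estimate
\[
\Pb(f(X)>n^{1/10})=o\big((\log n)^{-r}\big)=o(\lambda).
\]
On $\mathcal G$, the event $\{f(Y)\le n^{1/10}\}$ thus has conditional probability at least $1/2$. The conditional law of $Y^*$ is therefore an equal mixture of some law and a pdf $g\le Cn^{1/10}$ supported on $[-2,2]$.

Expand the law of the standardized sum of the $k$ copies, and discard the terms with fewer than $k/4$ factors $g$. They have mass at most $\eu^{-ck}$. Let $q_0$ be the density of what remains. For a small constant $c_3$, the standard estimate for sums with a bounded third moment~\cite[Ch.~V]{petrov} gives
\[
|\widehat q_0(t)-\eu^{-t^2/2}|\le Ck^{-1/2}|t|^3\eu^{-t^2/4}+\eu^{-ck},\qquad|t|\le c_3\sqrt k .
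\]
By~\eqref{eq:cf},
\[
\int_{|t|\ge c_3\sqrt k}|\widehat q_0|\dd t\le C\sqrt k\,n^{1/10}\exp(-ckn^{-1/5}).
\]
Hence $\|q_0-\phi\|_\infty\le Ck^{-1/2}$.

\medskip\noindent\textbf{\emph{Entropy.}}
On $\mathcal G$, the conditional standard deviation of $Z$ is $(1+o(1))\sqrt{\lambda/12}$. Let $\bar s$ be its supremum over $\mathcal G$. Then $\bar s\to0$ and $k^{-1/2}/\bar s\to0$. Averaging the conditional densities gives $p=p_0+p_1$, with $\zeta=\int p_1\dd x\le C\eu^{-c\sqrt n}$ and
\begin{equation}\label{eq:p0bound}
p_0(x)\le(1+o(1))\,\E\Big[1_{\mathcal G}\,\frac1{\bar s}\,\phi\Big(\frac{x-Z'}{\bar s}\Big)\Big]+o(1)
\end{equation}
uniformly in $x$.

Given $W$, on $\mathcal G$ the variable $Z'$ is an increasing Lipschitz function of $\widetilde B$ with derivative $1+o(1)$. Its value at $\widetilde B=0$ is $O(\sqrt n\,|W-\lambda|)$, which is $O(\sqrt\lambda)$ in $L^1$. By a change of variable, the measure $\Pb(Z'\in\cdot\,,\mathcal G)$ has density at most $\phi_\alpha+o(1)$ uniformly. Thus~\eqref{eq:p0bound} gives $p_0\le\phi_\alpha+o(1)$ uniformly.

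Fix $\rho>0$. Splitting as in~\eqref{eq:split}, we obtain for large $n$
\[
\int p\log p\dd x\le\int p_0\log(\phi_\alpha+\rho)\dd x+\zeta+\sqrt{\zeta n^C}.
\]
The function $\log(\phi_\alpha+\rho)$ is bounded and continuous, so the right side converges to $\int\phi_\alpha\log(\phi_\alpha+\rho)\dd x$. Letting $\rho\downarrow0$ proves~\eqref{eq:goal}.

\subsection{Necessity}
Suppose that~\eqref{eq:threshold} fails. Choose $n_1<n_2<\cdots$ so that $\lambda_j=2k_{n_j}/n_j+n_j^{-1/4}$ satisfies
\[
\lambda_1<\min(\alpha,1-\alpha),\qquad\lambda_j(\log n_j)^r\le2^{-j},\qquad\lambda_{j+1}\le n_j^{-2}.
\]
The sets $A_j=\{x:n_j^{-2}<|x|<\lambda_j\}$ are disjoint. Let $h_j=n_j^{-3}$. Define an increasing map $\Theta$ as follows. It sends every cell $[lh_j,(l+1)h_j)\subset A_j$, $l\in\mathbb Z$, affinely onto $[lh_j,lh_j+h_jn_j^{-2})$, and it is the identity elsewhere. Let $X=\Theta(V)$, where $V$ is uniform on $(-\alpha,1-\alpha)$.

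On $A_j$ we have $|\Theta(x)-x|\le h_j\le|x|/n_j$. Hence $F^{-1}(\alpha)=0$ and $F'(0)=1$. The pdf equals $n_j^2$ on the compressed cells of $A_j$ and is at most $1$ elsewhere. Therefore
\[
\E[(\log^+f(X))^r]\le\sum_j2\lambda_j(2\log n_j)^r<\infty,
\]
and the parent belongs to $\mathcal P_r$.

Let $n=n_j\to\infty$. With probability tending to one, no $V_i$ lies within $2n^{-2}$ of $0$, and $V_{(i_0+1)},\dots,V_{(i_0+k)}$ all have modulus less than $\lambda_j-h_j$. These $k$ points then lie in cells that $\Theta$ compresses, and so
\begin{equation}\label{eq:lattice}
M_n\in\frac{h_j}k\big(\mathbb Z+[0,1/n]\big).
\end{equation}
On the same event, $M_n$ is within $h_j$ of the average of these $k$ uniform order statistics. That average differs from $V_{(i_0+1)}$ by a variable of variance at most $k/n^2=o(1/n)$. Hence $\sqrt n\,M_n$, suitably centered, converges in distribution to $\mathcal N(0,\alpha(1-\alpha))$. In particular, $\Var(M_n)\ge c/n$.

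The set in~\eqref{eq:lattice} has period at most $n^{-3}$ and fills a fraction $1/n$ of each period. Every Gaussian law of variance at least $c/n$ gives it mass $O(1/n)$, whereas the law of $M_n$ gives it mass tending to one. By the data processing inequality, $D(M_{n_j})\to\infty$.

\end{document}
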